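\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\title{Pinwheel Scheduling with Three Distinct Real Periods:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pinwheel scheduling with real periods, one task is performed each day, and a task of period $a$ must occur at least $l$ times in any $\lceil la\rceil$ consecutive days, for every positive integer $l$. Fujiwara, Miyagi, and Ouchi proved that such a schedule exists if the periods take three distinct values and the sum of their reciprocals over all tasks is at most $\frac56$. Their proof covers the instances by seven regions and uses six schedules found with the help of a solver. We give a short, self-contained proof with two cases, which needs no list of schedules and no computation. Group the tasks by period. If two of the three groups have densities within $\frac16$ of each other, they take turns on the complement of a Beatty sequence. Otherwise we repeat the block $112$ or the block $1112$, and insert the sparsest group into the middle of a block at regular intervals.
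\end{abstract}

\section{Introduction}
\label{sec:introduction}

The pinwheel scheduling problem of \citet{Holte89} asks how recurring tasks can share a calendar that has room for one task a day. We work with its extension to real periods, due to \citet{Kawamura26}. A \emph{real-valued instance} is a sequence $A=(a_1,\dots,a_k)$ of real numbers $a_i\ge1$, called \emph{periods}. A \emph{schedule} is a map $S\colon\Z\to\{1,\dots,k\}$ from days to tasks. It is \emph{valid} for $A$ if every task $i$ meets the following requirement:
\begin{quote}
for every positive integer $l$, any $\lceil la_i\rceil$ consecutive days include at least $l$ days $t$ with $S(t)=i$.
\end{quote}
For an integer $a_i$, this just asks for task $i$ at least once in any $a_i$ consecutive days. An instance that has a valid schedule is \emph{schedulable}. We write $|w|$ for the schedule that repeats a finite word $w$ in both directions.

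The \emph{density} of $A$ is $D(A)=\sum_{i=1}^k 1/a_i$. No density bound above $\frac56$ guarantees schedulability. Indeed, in the instance $(2,3,a_3)$, a day for task~3 forces task~1 on both adjacent days, and task~2 then misses three days in a row. Our subject is the main theorem of \citet{FMO26}, which attains this bound for three distinct periods, each shared by any number of tasks.

\begin{theorem}[\citealp{FMO26}]
\label{thm:main}
Every real-valued instance $A$ with at most three distinct periods and $D(A)\le\frac56$ is schedulable.
\end{theorem}

We give a new proof that relies on no outside result. Section~\ref{sec:warmup} proves two standard facts that settle the case of two distinct periods. Section~\ref{sec:proof} adds one construction, Lemma~\ref{lem:insertion}, and deduces the theorem.

\subsection{Previous Results}
\label{subsec:previous}

\paragraph{Integer periods.}
\citet{Holte92} showed that density at most $1$ suffices for two distinct periods. \citet{CC93} conjectured that density at most $\frac56$ suffices in general. \citet{LL97} confirmed this for three distinct periods, and \citet{GSW22} for at most twelve tasks. \citet{Kawamura26} proved the full conjecture with computer assistance.

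\paragraph{Real periods.}
The proof of Theorem~\ref{thm:main} by \citet{FMO26} reduces to three tasks and covers the resulting triangle of instances by seven regions. One region is handled by Beatty sequences. Each of the other six has its own periodic schedule, found by trial and error with an integer programming solver. These schedules must be verified one by one, and a further argument in five parts shows that the regions cover the triangle.

\citet{FGOW26} have since proved the bound $\frac56$ for all real-valued instances, using thousands of explicit schedules and an SMT solver. For three tasks, their certificate consists of 18 schedules. They also report AI-assisted proofs of the general bound by Fetik and by the Nuntiatio Collective, which we have not examined. The general bound is stronger than Theorem~\ref{thm:main}, and we do not reprove it.

\paragraph{Related techniques.}
The facts in Section~\ref{sec:warmup} are from \citet[Section~2]{Kawamura26}, and Lemma~\ref{lem:beatty} is a form of the Rayleigh--Beatty theorem. Letting two tasks take turns is the idea behind the \emph{folding} of \citet{GSW22} and \citet{Kawamura26}. Applied to the two least frequent tasks, it gives the first region of \citet{FMO26}. We apply it to the two most frequent tasks as well. Making room for rare tasks by inserting extra days is also a known device; see the holiday insertion of \citet{KM26}. Our contribution is to show that one insertion rule, with the extra day in the middle of a block, handles every three-task instance of density at most $\frac56$ that these two foldings leave open. This replaces both the six individual schedules and the covering argument.

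\section{A Warm-Up: Case of At Most Two Distinct Periods}
\label{sec:warmup}

We introduce our tools by recalling the proof of the following result.

\begin{theorem}[\citealp{Kawamura26}]
\label{thm:two}
Every real-valued instance $A$ with at most two distinct periods and $D(A)\le1$ is schedulable.
\end{theorem}

A \emph{window} of length $n\ge1$ is a set of $n$ consecutive days. We say that a set $T\subseteq\Z$ \emph{serves} a \emph{frequency} $f>0$ if, for all $n$,
\begin{equation}
\label{eq:serve}
\text{every window of length $n$ contains more than $nf-1$ days of $T$.}
\end{equation}
Equivalently, every such window contains at least $\lfloor nf\rfloor$ days of $T$. A set that serves $f$ also serves every smaller frequency. Taking $n=\lceil la_i\rceil$ shows that a schedule is valid if, for each $i$, the days of task $i$ serve $1/a_i$.

\begin{lemma}
\label{lem:split}
Let $q$ be a positive integer. A set that serves $f$ can be partitioned into $q$ sets that each serve $f/q$.
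\end{lemma}

\begin{proof}
Index the elements of the set by $\Z$ in increasing order, and classify them by their index modulo $q$. A window of length $n$ contains at least $\lfloor nf\rfloor$ elements with consecutive indices. It therefore contains at least $\lfloor\lfloor nf\rfloor/q\rfloor=\lfloor nf/q\rfloor$ elements of each class.
\end{proof}

\begin{lemma}
\label{lem:beatty}
For $0<f<1$, the set $\Z$ can be partitioned into two sets that serve $f$ and $1-f$, respectively.
\end{lemma}

\begin{proof}
The difference $\lfloor(t+1)f\rfloor-\lfloor tf\rfloor$ is $0$ or $1$. Let $T$ be the set of days $t$ for which it is $1$. The window $\{s,\dots,s+n-1\}$ contains $\lfloor(s+n)f\rfloor-\lfloor sf\rfloor$ days of $T$, a number strictly between $nf-1$ and $nf+1$. Hence $T$ serves $f$ and $\Z\setminus T$ serves $1-f$.
\end{proof}

If exactly $q$ tasks of an instance $A$ have period $a$, we call $q/a$ their \emph{group frequency}. The group frequencies, one for each distinct period, add up to $D(A)$. By Lemma~\ref{lem:split}, a set serving $q/a$ can be shared among these $q$ tasks so that each share serves $1/a$. So to schedule $A$, it is enough to partition $\Z$ into sets that serve the group frequencies.

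\begin{proof}[Proof of Theorem~\ref{thm:two}]
A single group frequency is served by $\Z$ itself. For two group frequencies with sum at most $1$, apply Lemma~\ref{lem:beatty} with $f$ equal to one of them.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

By Theorem~\ref{thm:two}, we may assume that there are exactly three distinct periods. Theorem~\ref{thm:main} then follows by applying the next lemma to the three group frequencies.

\begin{lemma}
\label{lem:three}
If $x\ge y\ge z>0$ and $x+y+z\le\frac56$, then $\Z$ can be partitioned into three sets that serve $x$, $y$, and $z$, respectively.
\end{lemma}

We first describe the schedule that we use when the three frequencies are far apart. Let $m\ge2$ and $r\ge1$ be integers. Start from the two-task schedule $|1^{m-1}2|$, where exponents denote repetition. In every $r$th block, insert a day for task~3 in the middle of the run of $1$s. The result is
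\[
S_{m,r}=\bigl|\,(1^{m-1}2)^{r-1}\;1^{\lfloor(m-1)/2\rfloor}\,3\;1^{\lceil(m-1)/2\rceil}\,2\,\bigr|,
\]
which repeats every $rm+1$ days. For example, $S_{3,3}=|112\,112\,1312|$ and $S_{4,2}=|1112\,13112|$.

\begin{lemma}
\label{lem:insertion}
Let $m\ge2$ and $r\ge1$ be integers, and let $p=rm+1$. Suppose that $x,y,z>0$ satisfy
\begin{equation}
\label{eq:average}
x\le\frac{m-1}{m}\Bigl(1-\frac1p\Bigr),\qquad
y\le\frac1m\Bigl(1-\frac1p\Bigr),\qquad
z\le\frac1p,
\end{equation}
and that $x<\frac{m}{m+2}$. Then the days of tasks $1$, $2$, and $3$ in $S_{m,r}$ serve $x$, $y$, and $z$, respectively.
\end{lemma}

\begin{proof}
Task~3 occurs exactly every $p$ days, so its days serve $1/p\ge z$. By \eqref{eq:average}, a window of length $p$ contains $r(m-1)\ge px$ days of task~1 and $r\ge py$ days of task~2. We can cut such windows off a longer one, so it suffices to check \eqref{eq:serve} for these two tasks in a window $W$ of length $n\le p$. Such a window contains at most one $3$.

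\emph{Task~2.} Deleting the $3$ from $W$, if there is one, leaves at least $n-1$ consecutive letters of $|1^{m-1}2|$. The number of $2$s in $W$ is therefore at least
\[
\Bigl\lfloor\frac{n-1}{m}\Bigr\rfloor\ge\frac nm-1>ny-1.
\]

\emph{Task~1.} Let $c$ be the number of $1$s in $W$; we may assume $c<n$. The other $n-c$ letters of $W$ enclose $n-c-1$ runs of $1$s, where we count empty runs too. An enclosed run that is not next to the $3$ has length $m-1\ge m/2$. The runs before and after a $3$ have lengths $\lfloor(m-1)/2\rfloor$ and $\lceil(m-1)/2\rceil$. These two lengths fall short of $m/2$ by nonnegative amounts whose sum is $1$. Since $W$ contains at most one $3$, we get
\[
c\ge\frac m2\,(n-c-1)-1.
\]
Solving for $c$ gives $c\ge\frac{m}{m+2}\,n-1>nx-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
We distinguish two cases.

\medskip
(I) \emph{Two of the three frequencies differ by at most $\frac16$.}
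Call these two $g\ge h$, and call the remaining one $f$. Then
\[
f+2g=(f+g+h)+(g-h)\le\tfrac56+\tfrac16=1.
\]
Lemma~\ref{lem:beatty} gives a set that serves $f$ and whose complement serves $1-f\ge2g$. Lemma~\ref{lem:split} splits the complement into two sets that each serve $g$, and hence also $h$.

\medskip
(II) \emph{Both $x>y+\frac16$ and $y>z+\frac16$ hold.}
Substituting these inequalities into $x+y+z\le\frac56$ gives
\begin{equation}
\label{eq:far}
x+2z<\tfrac23,\qquad 2y+z<\tfrac23,\qquad z<\tfrac19.
\end{equation}
We apply Lemma~\ref{lem:insertion} with $m=3$ if $x<\frac35$, and with $m=4$ otherwise. Since $x<\frac23$, either choice satisfies $x<\frac{m}{m+2}$.

Let $r$ be the largest integer such that $p=rm+1$ is at most $1/z$. Since $1/z>9\ge2m+1$, we have $r\ge2$, so $m<p/2$. The maximality of $r$ gives $1/z<p+m<\frac32p$. Thus
\[
z\le\frac1p<\frac32z.
\]
To obtain \eqref{eq:average}, it now suffices to show that
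\[
x\le\frac{m-1}{m}\Bigl(1-\frac32z\Bigr)
\qquad\text{and}\qquad
y\le\frac1m\Bigl(1-\frac32z\Bigr).
\]
The first inequality holds because its right-hand side is at least $\frac23-z$, which exceeds $x$ by \eqref{eq:far}. For $m=3$, the second inequality reads $2y+z\le\frac23$, which holds by \eqref{eq:far}. For $m=4$, it reads $y+\frac38z\le\frac14$, which holds because $y+z\le\frac56-\frac35<\frac14$. So Lemma~\ref{lem:insertion} applies, and $S_{m,r}$ gives the required partition.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. As an illustration, the instance $(2,\frac{15}{4},15)$ has density $\frac56$ and falls under case~(II). The proof chooses $m=3$ and $p=13$, and yields $|112\,112\,112\,1312|$. The reason for changing the block at $x=\frac35$ is visible in this schedule: the five days $21312$ contain only two $1$s.

\section{Future Work}
\label{sec:future}

\citet{Kawamura26} asks for a short, human-readable proof of the bound $\frac56$ with no restriction on the number of distinct periods. A natural next step is the case of four distinct real periods. Our argument does not iterate as it stands, because case~(I) may use up the whole slack of $\frac16$. That is affordable here only because two frequencies remain, and two frequencies can be served with no slack. It would be interesting to know whether a version of Lemma~\ref{lem:insertion} for a base schedule with three tasks can overcome this difficulty.

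\end{document}
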